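\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\neff}{n_{\mathrm{eff}}}

\begin{document}

\title{Contrastive learning of diffusion transition kernels\\ with near-optimal dependence on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transition kernel of a diffusion can be estimated by training a classifier to tell observed transitions from artificial ones. Liu, Ravikumar and Risteski (2021) bounded the error of such an estimate by the excess classification loss. Their bounds either require the estimate and the contrast distribution to be uniformly close to the truth, or carry a factor exponential in the dimension $d$. They asked whether another contrastive objective scales better.

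We show that it suffices to draw each negative example as a small Gaussian perturbation of the observed next state. For a Langevin diffusion with a $\rho$-strongly convex, $L$-smooth potential and any lag $\eta$, the squared Hellinger error is at most $\tilde O(1+dL\min\{\eta,1/\rho\})$ times the excess loss. The model must be regular, but it need not be close to the truth. For $\eta\le 1/L$, no contrast distribution fixed in advance improves this factor by more than logarithms, and the original task loses an exponential factor whichever contrast is fixed. We also give KL guarantees and a $1/T$ rate from one trajectory of length $T$.
\end{abstract}

\section{Introduction}

Self-supervised methods replace a hard estimation problem with a prediction task generated from unlabeled data. This is useful only if a nearly optimal predictor is also a nearly correct estimate. How well the first error controls the second depends on the design of the task, especially in high dimension.

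We study this question for time series, in the setting of \citet{lrr}. The data are equally spaced observations of a stationary Langevin diffusion in $\R^d$, and the target is the transition kernel $p_*$ at the observation lag $\eta$. In their task, a classifier sees a pair $(x,y)$ and decides whether $y$ followed $x$ in the data or was drawn from a contrast density $q$. The classifier determines a kernel $p$, and they prove two bounds on its error.

The first (their Theorem 2) bounds the KL error by a multiple $(1+c_q)^5/\Delta_{\min}^2$ of the excess loss. It assumes that $\Delta_{\min}\le p/p_*\le 7/6$ and $1/c_q\le p_*(x,y)/q(y)\le c_q$ everywhere. The condition on $q$ cannot be met with a finite $c_q$: it would make the family $\{p_*(x,\cdot)\}_x$ tight, whereas with a Lipschitz drift these laws escape to infinity with $x$. The second bound (their Theorem 3) needs no closeness, though its proof takes $p$ to be a Langevin kernel as well. It controls a weighted $L^1$ error for small $\eta$, with a factor exponential in $d$. The authors ask whether such dependence is essential, and whether a different objective avoids it.

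We answer both questions, measuring error in Hellinger distance. We keep the squared loss and use one negative example per transition, but obtain the negative by perturbing the observed next state. The classifier sees both candidates and must pick the real one. For this task, at every lag and with no closeness assumption,
\[
\text{squared Hellinger error}\ \le\ \tilde O\big(1+dL\min\{\eta,1/\rho\}\big)\times\text{excess loss}.
\]
For $\eta\le1/L$ we prove a lower bound of order $1+dL\eta$ on this factor, valid for every way of drawing the negative that is fixed in advance. For the original task the factor is at least $e^{\Omega(dL\eta)}$, so the task has to change.

\section{Related Work}

The closest work after \citet{lrr} is that of \citet{xu}, who mixes the kernel with a reference law, relates the excess contrastive risk to density error, and proves fast rates, extended to mixing trajectories by thinning. There are two main differences. First, that analysis needs the transition density to be bounded relative to a state-independent probability measure, which fails here by the tightness argument above. Second, its constants depend on that bound, while our aim is to determine their dependence on the dimension.

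For independent data, noise-contrastive estimation is due to \citet{nce}. It degrades when the noise is far from the data \citep{tre}, and \citet{pitfalls} prove exponential lower bounds for Gaussian noise. Our task is an instance of the \emph{conditional} noise-contrastive estimation of \citet{cnce}. \citet{ryu} give finite-sample rates for that method on bounded exponential families and leave the effect of the noise level in high dimension open. We know of no earlier global bound for it with near-optimal dependence on $d$.

The principle that functional inequalities turn a local loss into a distributional guarantee comes from \citet{khr}, who prove it for score matching. A classification loss is bounded and sees no gradients, so their argument does not apply to it. \citet{olmin} connect conditional noise-contrastive estimation with Metropolis-type chains. Our perturbations are the random-walk and preconditioned Crank--Nicolson proposals \citep{rgg,pcn}, and our factor parallels the inverse spectral gaps found for them by \citet{alpw}. Those gap estimates use pointwise smoothness of the log-density. We use instead the Girsanov coupling behind shift Harnack inequalities \citep{wang,ac}, together with a version of it for rotations.

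Finally, transition densities can be estimated without contrastive learning, for example by robust tests \citep{sart} or conditional diffusion models \citep{zhao}. Our lower bounds concern contrastive losses only.

\section{Main Results}

We first describe the data and the task, then identify the population optimum, and then state the guarantees. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Setup}

The data follow the stationary Langevin diffusion
\[
dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\pi\propto e^{-f},
\]
observed at times $0,\eta,\dots,n\eta=T$. The lag $\eta>0$ is arbitrary.

\begin{assumption}
The potential $f$ belongs to the class $\cF$ of smooth functions with $\rho I\preceq\nabla^2f\preceq LI$, where $\rho>0$.
\end{assumption}

We need no bound on third derivatives, and the minimizer of $f$ is unknown. Let $p_f(x,y)$ be the transition density at lag $\eta$, and write $p_*$ for the true one. The error of a transition density $p$ is
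\[
\Hel(p)=\E_{x\sim\pi}H^2\big(p_*(x,\cdot),p(x,\cdot)\big),\qquad H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}.
\]
Likewise $\KL(p)=\E_{x\sim\pi}\KL(p_*(x,\cdot)\,\|\,p(x,\cdot))$. Fix a parameter $\ell\ge1$, which plays the role of $\log(1/\text{accuracy})$. With $c_0$ a sufficiently small universal constant, put
\begin{equation}\label{eq:params}
\begin{gathered}
\lambda=L\eta,\qquad \tau=\min\{\eta,1/\rho\},\qquad G=1+\lambda(d+\ell),\qquad r=\frac{c_0}{\ell G},\\
\Gamma=\ell\,\big(1+L\tau(d+\ell)\big).
\end{gathered}
\end{equation}

\subsubsection{Contrastive learning task}

Given an observed transition $(X,Y)$, draw a negative $Y'$ from a density $q(\cdot\mid X,Y)$. In the \emph{ordering task}, the classifier sees $X$ and the points $Y,Y'$ in random order, and predicts whether the real point comes first. Except in Theorem~\ref{thm:lower}, we use
\begin{equation}\label{eq:neg}
Y'=\begin{cases}X+e^{-r/2}(Y-X)+\sqrt{2\eta(1-e^{-r})}\,\xi&\text{if }\lambda\le1,\\[2pt]
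Y+\sqrt{2\eta r}\,\xi&\text{if }\lambda>1,\end{cases}
\end{equation}
with a fresh $\xi\sim\cN(0,I)$. A \emph{model} is a positive measurable function $p(x,y)$. Its classifier is
\[
h_p(x,y,y')=\frac{p(x,y)\,q(y'\mid x,y)}{p(x,y)\,q(y'\mid x,y)+p(x,y')\,q(y\mid x,y')}.
\]
The normalizing constant of $p(x,\cdot)$ cancels, so training never requires it. Since $h_p(x,y',y)=1-h_p(x,y,y')$, the squared loss equals $(1-h_p(X,Y,Y'))^2$ in either order. Let $R(p)$ be its expectation and $\hat R(p)$ its average over the $n$ observed transitions.

\subsection{The Optimum given Infinite Data}

Write $h_*=h_{p_*}$ and $\cE(p)=R(p)-R(p_*)$. Let $\cE_x(p)$ be the excess loss conditional on $X=x$.

\begin{lemma}[Population optimum]\label{lem:opt}
For every model, $\cE_x(p)=\E[(h_p-h_*)^2\mid X=x]$. If $p$ is a transition density, then $\cE(p)\le2\Hel(p)$.
\end{lemma}
\begin{proof}
Fix $x$. Let $A=p_*(x,y)q(y'\mid x,y)$, and let $A'$ be the same with $y,y'$ exchanged, so that $h_*=A/(A+A')$. By symmetrization, the conditional risk of $h=h_p$ is $\frac12\iint[A(1-h)^2+A'h^2]$. Its excess is therefore $\frac12\iint(A+A')(h-h_*)^2=\iint A(h-h_*)^2$.

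For the second claim, let $v_*=(\sqrt A,\sqrt{A'})$, and define $v$ in the same way from $p$. If these vectors have polar angles $\theta_*$ and $\theta$, then
\[
|h-h_*|=|\cos^2\theta-\cos^2\theta_*|\le|\sin(\theta-\theta_*)|\le|v-v_*|/|v_*|.
\]
Hence $\cE_x(p)\le\frac12\iint|v-v_*|^2=2H^2(p_*(x,\cdot),p(x,\cdot))$.
\end{proof}

Our main task is to reverse the last inequality.

\subsection{Statement of main results}

\paragraph{Sample complexity bounds}
Let $\neff=T/\max\{\eta,1/\rho\}$. For a class $\cP$ of models, let $N$ be the number of brackets $[h^-,h^+]$ with $0\le h^-\le h^+\le1$ and $\E(h^+-h^-)\le1/\neff$ needed to cover $\{h_p:p\in\cP\}$. In particular $N\le|\cP|$. Let $\hat p\in\cP$ minimize $\hat R$ to within $1/\neff$.

\begin{theorem}\label{thm:sample}
With probability at least $1-\delta$,
\[
\cE(\hat p)\le3\inf_{p\in\cP}\cE(p)+\frac{C\log(2N/\delta)}{\neff}.
\]
\end{theorem}

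The proof uses standard tools. The new content lies in the next three theorems.

\paragraph{Guarantees for models close to $p_*$}
Any model with small excess loss has small relative error on typical transitions, up to normalization. If its ratio to $p_*$ is bounded, this gives a KL bound.

\begin{theorem}\label{thm:local}
Every model $p$ satisfies
\begin{equation}\label{eq:rel}
\E_{x\sim\pi}\inf_{m\in\R}\ \E_{y\sim p_*(x,\cdot)}\Big[1\wedge\Big(\log\frac{p(x,y)}{p_*(x,y)}-m\Big)^2\Big]\le C\,\Gamma\,\big(\cE(p)+e^{-\ell}\big).
\end{equation}
If $p$ is a transition density with $\Delta_{\min}\le p/p_*\le\Delta_{\max}$, then
\[
\KL(p)\le C\,\frac{\Delta_{\max}}{\Delta_{\min}}\,\Gamma\,\big(\cE(p)+e^{-\ell}\big).
\]
\end{theorem}

Compared with Theorem 2 of \citet{lrr}, the factor $(1+c_q)^5$ is replaced by $\Gamma$, and the restriction $\Delta_{\max}\le7/6$ is gone.

\paragraph{Guarantees without closeness}
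Some condition on the model is needed to control $\Hel(p)$. If $p$ is the average of $p_*$ and a translate of $p_*$ that moves off to infinity, then $\cE(p)\to0$ while $\Hel(p)\to1-1/\sqrt2$. The following condition makes no reference to the truth.

\begin{definition}
A transition density $p$ is \emph{$\Delta$-regular} if for each $x$ there is $f_x\in\cF$ such that
\[
\sup_y\frac{p(x,y)}{p_{f_x}(x,y)}\le\Delta\,\inf_y\frac{p(x,y)}{p_{f_x}(x,y)}.
\]
\end{definition}

This covers both kinds of model treated by \citet{lrr}: Langevin kernels, with $\Delta=1$, and kernels with a bounded ratio to $p_*$. Because $f_x$ may vary with $x$, it covers many others. Quadratic $f_x$ give all Gaussian kernels with an arbitrary mean function and covariance eigenvalues between $(1-e^{-2L\eta})/L$ and $(1-e^{-2\rho\eta})/\rho$. Any of these may be multiplied by $e^{u(x,y)}$, for a bounded function $u$ such as a neural network, and renormalized.

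\begin{theorem}[Main theorem]\label{thm:global}
For every $\eta>0$, every $\Delta$-regular $p$ satisfies
\[
\Hel(p)\le C\Delta^3\,\Gamma\,\big(\cE(p)+e^{-\ell}\big).
\]
If $p=p_{\hat f}$ for some $\hat f\in\cF$ with the same minimizer as $f$, then also
\[
\KL(p)\le C\big(\ell+\eta L^2(d+\ell)/\rho\big)\,\Gamma\,\big(\cE(p)+e^{-\ell}\big).
\]
\end{theorem}

Lemma~\ref{lem:opt} and Theorems~\ref{thm:sample} and~\ref{thm:global} combine into an end-to-end guarantee.

\begin{corollary}\label{cor:end}
Let $\cP$ consist of $\Delta$-regular models and take $\ell=\log(e+\neff)$. With probability at least $1-\delta$,
\[
\Hel(\hat p)\le C\Delta^3\,\Gamma\Big(\inf_{p\in\cP}\Hel(p)+\frac{\max\{\eta,1/\rho\}\log(2N/\delta)}{T}\Big).
\]
\end{corollary}

For example, let $\cP$ be a finite class of Langevin kernels containing $p_*$, and let $\eta\le1/\rho$. Then $T=\tilde O\big((1+dL\eta)\log(|\cP|/\delta)/(\rho\epsilon)\big)$ suffices for $\Hel(\hat p)\le\epsilon$. Theorem 1 of \citet{lrr}, which is stated in terms of Rademacher complexity, asks for $T$ of order $\delta^{-2}\epsilon^{-3}$ to make the generalization gap at most $\epsilon$.

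\paragraph{Lower bounds for all contrast distributions}
Our lower bounds hold for the cross-entropy loss too. Its excess is $\cE_{\log}=\E\,\mathrm{kl}(h_*\|h_p)$, where $\mathrm{kl}$ is the Bernoulli divergence. Pinsker's inequality gives $\cE\le\cE_{\log}/2$, so Theorems~\ref{thm:local} and~\ref{thm:global} also hold with $\cE_{\log}$.

By the \emph{original task} we mean that of \citet{lrr}. There the classifier sees $(X,Y)$ or $(X,Y')$ with equal probability, and $h_p=p/(p+q)$. Let $f_\theta(x)=\frac L2|x-\theta|^2$ and $\omega=\frac12\tanh(L\eta/2)$.

\begin{theorem}\label{thm:lower}
In each case below there are $\theta,\theta'\in\R^d$ such that the bounds hold for the truth $f=f_\theta$ and the model $p=p_{f_{\theta'}}$.
\begin{enumerate}
\item[(a)] For the ordering task with any density $q(y'\mid x,y)$, and any $\epsilon\in(0,1/10]$,
\[
\Hel(p)=\epsilon\qquad\text{and}\qquad\cE_{\log}(p)\le\frac{C\epsilon}{1+\omega d}.
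\]
\item[(b)] For the original task with any density $q(y'\mid x)$,
\[
\Hel(p)=1/10\qquad\text{and}\qquad\cE_{\log}(p)\le3(1+\omega/2)^{-d/4}.
\]
\item[(c)] If $q$ does not depend on $x$, then (b) holds with $\theta=0$ and with $\omega$ replaced by $1/(e^{2L\eta}-1)$.
\end{enumerate}
\end{theorem}

We make two remarks. First, for $\eta\le1/L$ we have $\omega\asymp L\eta$. Part (a) then shows that $\Gamma$ is optimal up to a factor $O(\ell(1+\ell/d))$. For longer lags the gap is larger by at most the condition number $L/\rho$.

Second, part (c) is exactly the setting of \citet{lrr}. Since $\theta=0$, it applies even when $q$ is chosen with knowledge of the true process. For $L\eta\le1$, a model with constant error can have excess loss at most $3(CL\eta)^{d/4}$.

\section{Machinery for Local Contrasts and Dependent Data}\label{sec:tools}

Fix $x$ and use the coordinate $w=(y-x)/\sqrt{2\eta}$. Then $p_f(x,\cdot)$ becomes the law $\mu$ of $W=W_1$, where
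\begin{equation}\label{eq:sde}
dW_t=b(W_t)\,dt+dB_t,\qquad W_0=0,\qquad b(w)=-\sqrt{\eta/2}\,\nabla f(x+\sqrt{2\eta}\,w).
\end{equation}
The drift $b$ is $\lambda$-Lipschitz. Define a reference measure $\gamma$, kernels $Q_s$ and a number $\beta$ by
\[
\begin{array}{llll}
\gamma=\cN(0,I),&Q_s(w,\cdot)=\cN(e^{-s/2}w,(1-e^{-s})I),&\beta=|b(0)|&\quad\text{if }\lambda\le1,\\[2pt]
\gamma=\text{Lebesgue},&Q_s(w,\cdot)=\cN(w,sI),&\beta=0&\quad\text{if }\lambda>1.
\end{array}
\]
In both cases $Q_sQ_{s'}=Q_{s+s'}$, the measure $\gamma(dw)Q_s(w,dw')$ is symmetric, and the negative \eqref{eq:neg} is drawn from $Q_r(W,\cdot)$. Let $a=d\mu/d\gamma>0$.

\subsection{Functional inequalities}

\begin{lemma}[\citealp{bgl}, Theorem 5.5.2]\label{lem:lsi}
Let $K=\tau/\eta\le1$. For every $f\in\cF$, every $x$ and every bounded Lipschitz $\psi$,
\[
\Ent_\mu(\psi^2)\le2K\,\E_\mu|\nabla\psi|^2.
\]
\end{lemma}

Here $\Ent(F)=\E F\log F-\E F\log\E F$. After rescaling, the cited constant is $(1-e^{-2\rho\eta})/(2\rho\eta)\le K$. We use three standard consequences, all in Chapter 5 of the same book. The Poincar\'e inequality $\Var_\mu\psi\le K\E_\mu|\nabla\psi|^2$ holds. A $1$-Lipschitz function exceeds its mean by $z$ with probability at most $e^{-z^2/(2K)}$ (Herbst). If $\sup d\nu/d\mu\le\Delta\inf d\nu/d\mu$, then $\nu$ satisfies the lemma with $\Delta K$ in place of $K$ (Holley--Stroock).

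To pass from gradients to differences, we smooth by $Q_s$. For bounded measurable $\phi$, let $V_s\phi(w)=\int(\phi(w')-\phi(w))^2Q_s(w,dw')$. Then
\begin{equation}\label{eq:smooth}
|Q_s\phi-\phi|^2\le V_s\phi,\qquad|\nabla Q_s\phi|^2\le V_s\phi/s.
\end{equation}
The first bound is Jensen's inequality. For the second, write $Q_s(w,\cdot)=\cN(\alpha w,\sigma^2I)$, so that $\nabla Q_s\phi(w)=\frac\alpha\sigma\E[(\phi(\alpha w+\sigma\xi)-\phi(w))\xi]$. Apply Cauchy--Schwarz in the direction of the gradient, and use $\alpha^2/\sigma^2\le1/s$.

\subsection{Regularity of the transition kernel}

The next lemma says that a short step changes the density little, and that sharp peaks carry exponentially little mass. Its proof is in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
There is a universal $c_1>0$ such that the following hold for every $f\in\cF$, every $x$ and every $k\ge1$. Let $W\sim\mu$ and $W'\sim Q_s(W,\cdot)$.
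\begin{enumerate}
\item[(i)] If $sk\,(1+\beta^2+\lambda(d+k))\le c_1$, then $\Pr(|\log a(W')-\log a(W)|>1)\le Ce^{-k}$.
\item[(ii)] If $s\,(\beta^2+k(1+\lambda d))\le c_1$, then the set of peaks
\[
\Pi=\big\{w:\ Q_s\big(w,\{w':a(w')<a(w)/e\}\big)>1/4\big\}
\]
satisfies $\mu(\Pi)\le Ce^{-k}$.
\item[(iii)] If $\lambda\le1$, then $|\E W-b(0)|\le\frac34\beta+2\lambda\sqrt d$.
\end{enumerate}
\end{lemma}

It will matter that the condition in (ii) is linear in $k$.

Call $x$ \emph{typical} if $|\nabla f(x)|^2\le4L(d+\ell)$. Atypical points are rare, because the score is sub-Gaussian \citep{ac}. Indeed, $f(x-v)\le f(x)-v\cdot\nabla f(x)+L|v|^2/2$ gives $\E_\pi e^{v\cdot\nabla f}\le e^{L|v|^2/2}$. Averaging over $v\sim\cN(0,I/(2L))$ gives $\E_\pi e^{|\nabla f|^2/(4L)}\le2^{d/2}$, and so
\begin{equation}\label{eq:typical}
\pi(x\text{ is not typical})\le e^{-\ell}.
\end{equation}

\subsection{The loss controls all smaller scales}

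Given a model $p$, let $\hat a$ be the density of $p(x,\cdot)$ with respect to $\gamma$ in the coordinate $w$. Put
\[
g=\log\frac{\hat a}{a},\qquad\varepsilon_x=\cE_x(p)+e^{-\ell},\qquad
\cD_s=\iint\big(1\wedge|g(w)-g(w')|^2\big)\,\mu(dw)\,Q_s(w,dw').
\]
The task uses the single step size $r$, but the analysis may use any smaller one.

\begin{lemma}\label{lem:scale}
If $x$ is typical, then $\cD_s\le C\varepsilon_x$ for all $0<s\le r$.
\end{lemma}
\begin{proof}
For typical $x$ we have $\beta^2\le2\lambda(d+\ell)$. Thus Lemma~\ref{lem:reg}(i) applies with step $r$ and $k=\ell$, provided $3c_0\le c_1$. By the symmetry of $\gamma Q_r$, the logit of $h_*$ is $z=\log a(W)-\log a(W')$, and that of $h_p$ is $z+g(W)-g(W')$. The logistic function has slope at least $1/10$ on $[-2,2]$. So $|h_p-h_*|\ge\frac1{10}(1\wedge|g(W)-g(W')|)$ whenever $|z|\le1$. Lemma~\ref{lem:opt} now gives $\cD_r\le100\cE_x(p)+Ce^{-\ell}$.

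For $s\le r$, consider the measure under which $w_0\sim\gamma$, $v\sim Q_{r-s/2}(w_0,\cdot)$, and $w_1,w_2$ are independent draws from $Q_{s/2}(v,\cdot)$. The pairs $(w_0,w_1)$ and $(w_0,w_2)$ have marginal $\gamma Q_r$, and $(w_1,w_2)$ has marginal $\gamma Q_s$. With $d_{ij}=1\wedge|g(w_i)-g(w_j)|$, the triangle inequality gives
\[
\cD_s=\int a(w_1)d_{12}^2\le2e\int a(w_0)(d_{01}^2+d_{02}^2)+\int a(w_1)\mathbf 1\{a(w_0)<a(w_1)/e\}.
\]
The first term equals $4e\cD_r$. The second is at most $Ce^{-\ell}$, by symmetry and Lemma~\ref{lem:reg}(i).
\end{proof}

\subsection{Concentration along the trajectory}

We use a Bernstein-type inequality in place of blocking. Appendix~\ref{app:conc} proves it by the operator method familiar from \citet{lezaud}.

\begin{lemma}\label{lem:conc}
Let $Z=Z(X,Y,Y')$ satisfy $|Z|\le1$ and $\E[Z^2\mid X]\le4\E[Z\mid X]$. Let $\hat\E Z$ be its average over the $n$ training examples. With probability at least $1-2\delta$,
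\[
|\hat\E Z-\E Z|\le\tfrac12\E Z+96\log(1/\delta)/\neff.
\]
\end{lemma}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:sample}}

Let $Z_p=(1-h_p)^2-(1-h_*)^2$. Since $Z_p^2\le4(h_p-h_*)^2$, Lemma~\ref{lem:opt} shows that $Z_p$ meets the conditions of Lemma~\ref{lem:conc}. So does the width $u_j=h_j^+-h_j^-\in[0,1]$ of each bracket. Choose one model $p_j$ in each bracket, and apply Lemma~\ref{lem:conc} to all $Z_{p_j}$ and $u_j$ with a union bound. If $h_p$ lies in bracket $j$, then $|Z_p-Z_{p_j}|\le2u_j$. Hence, with probability at least $1-\delta$,
\[
|\hat R(p)-\hat R(p_*)-\cE(p)|\le\tfrac12\cE(p)+C\log(2N/\delta)/\neff\qquad\text{for all }p\in\cP.
\]
Comparing $\hat p$ with any $p\in\cP$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:local}}

Fix a typical $x$. Let $m$ be a median of $g$ under $\mu$, and let $\phi$ be $g-m$ clipped to $[-1,1]$. Then $\E_\mu V_r\phi\le4\cD_r$. By \eqref{eq:smooth} and the Poincar\'e inequality,
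\[
\Var_\mu\phi\le2\Var_\mu(Q_r\phi)+2\E_\mu(\phi-Q_r\phi)^2\le8(K/r+1)\cD_r.
\]
Zero is a median of $\phi$, so $\E_\mu\phi^2\le2\Var_\mu\phi$. Also $\ell KG\le\Gamma$ by \eqref{eq:params}. Lemma~\ref{lem:scale} therefore gives
\begin{equation}\label{eq:D}
D_x:=\E_\mu\big[1\wedge(g-m)^2\big]\le C\Gamma\varepsilon_x.
\end{equation}
For atypical $x$ we use $D_x\le1$. By \eqref{eq:typical}, $\E_\pi D_x\le C\Gamma(\cE(p)+e^{-\ell})$, which proves \eqref{eq:rel}.

Under the ratio bound, $|g-m|\le\log\Delta$ with $\Delta=\Delta_{\max}/\Delta_{\min}$. In this range $e^z-1-z\le\Delta(1\wedge z^2)$. Since $\E_\mu e^g=1$ and $e^{-m}-1+m\ge0$, for every $x$ we have
\[
\KL(p_*(x,\cdot)\,\|\,p(x,\cdot))=-\E_\mu g\le\E_\mu\big[e^{g-m}-1-(g-m)\big]\le\Delta D_x.
\]
Averaging over $x$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:global}}

Fix a typical $x$ and write $\nu=\hat a\gamma$ for the model. By \eqref{eq:D}, $\nu$ is close to $e^m\mu$ on most of the mass of $\mu$. We must rule out further mass of $\nu$ elsewhere. The difficulty is that $e^m$ could be arbitrarily small, in which case the data only visit the far tail of $\nu$. There, $\nu$ is known to be regular only at a step size proportional to $1/|m|$. Lemma~\ref{lem:scale} lets us work at that step size, and the log-Sobolev inequality gains back the factor $|m|$.

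Set $\vartheta=\Delta^3\Gamma\varepsilon_x$. We will show that $H^2(\mu,\nu)\le C\vartheta$, and so we may assume that $\vartheta$ is below any given universal constant. Then $D_x\le1/2$, so $\mu(|g-m|\le1)\ge1/2$. Together with $\mu(g\ge m)\ge1/2$, this gives
\begin{equation}\label{eq:mass}
\nu(g\le m+1)\ge e^{m-1}/2,\qquad e^m\le2.
\end{equation}
Let $\nu_0=a_0\gamma$ be the rescaled kernel of $f_x$, and let $\beta_0$ be its value of $\beta$. We have $1/\Delta\le\hat a/a_0\le\Delta$, and $\nu$ satisfies the log-Sobolev and Poincar\'e inequalities with constant $\Delta K$. Put
\[
k=\ell+\max\{0,-m\},\qquad s=\frac{c_2}{\Delta Gk},
\]
where $c_2\le c_0$ is a small universal constant. Then $s\le r$.

\paragraph{Step 1: the peaks of the model are negligible.}
We claim that $\beta_0^2\le C\Delta Gk$. This is trivial for $\lambda>1$, so let $\lambda\le1$. Write $\E_{\nu_0}W-\E_\mu W=z\,u$ with $z\ge0$ and $|u|=1$. By the Poincar\'e and Chebyshev inequalities, the half-space $U=\{w:u\cdot(w-\E_\mu W)\le2\}$ has $\mu(U)\ge3/4$. Thus $\mu(U\cap\{g\ge m\})\ge1/4$, and Herbst's bound gives
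\[
\frac{e^m}{4\Delta}\le\nu_0(U)\le e^{-(z-2)_+^2/2}.
\]
So $z^2\le C(k+\log\Delta)$. Lemma~\ref{lem:reg}(iii), applied to both kernels, gives $\beta_0\le C(z+\beta+\lambda\sqrt d)$. Since $\beta^2\le2G$, the claim follows.

For small $c_2$, Lemma~\ref{lem:reg}(ii) now applies to $\nu_0$ with this $s$ and $k$. The peak set $\Pi$ of $a_0$ satisfies
\begin{equation}\label{eq:peaks}
\nu(\Pi)\le C\Delta e^{-k}\le C\Delta e^me^{-\ell}.
\end{equation}

\paragraph{Step 2: a cutoff with small energy under the model.}
Let $\phi=1\wedge(m+2-g)_+$. It equals $1$ on $\{g\le m+1\}$ and $0$ on $\{g\ge m+2\}$, and $\E_\mu V_s\phi\le\cD_s$. Let
\[
S=\{\phi=0,\ Q_s\phi>1/2\}.
\]
For $w\in S$ we have $Q_s(w,\{\phi>1/4\})\ge1/3$. If also $w\notin\Pi$, then with $Q_s(w,\cdot)$-probability at least $1/3-1/4=1/12$, the point $w'$ satisfies both $\phi(w')>1/4$ and $a_0(w')\ge a_0(w)/e$. For such a pair,
\[
\hat a(w)\le e\Delta\,\hat a(w')\le\Delta e^{m+3}a(w'),\qquad|g(w)-g(w')|\ge1/4.
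\]
Integrating against the symmetric measure $\gamma Q_s$ gives $\nu(S\setminus\Pi)\le12\cdot16\,\Delta e^{m+3}\cD_s$. By \eqref{eq:peaks} and Lemma~\ref{lem:scale}, $\nu(S)\le C\Delta e^m\varepsilon_x$.

Let $A=\{\phi>0\}\cup S$. On $\{\phi>0\}$ we have $\hat a\le e^{m+2}a$, and $V_s\phi\le1$ everywhere. For small $\vartheta$, therefore,
\begin{equation}\label{eq:A}
\nu(A)\le e^{m+3},\qquad\int_AV_s\phi\,d\nu\le e^{m+2}\cD_s+\nu(S)\le C\Delta e^m\varepsilon_x.
\end{equation}
Define $\psi=(2Q_s\phi-1)_+$ and $\psi_0=(2\phi-1)_+$. Both vanish outside $A$. The function $\psi$ is Lipschitz, so its gradient vanishes almost everywhere outside $A$. By \eqref{eq:smooth}, \eqref{eq:A} and $\ell KG\le\Gamma$,
\begin{equation}\label{eq:energy}
\E_\nu(\psi-\psi_0)^2\le C\vartheta e^m,\qquad\Delta K\,\E_\nu|\nabla\psi|^2\le C\vartheta e^m\,\frac k\ell.
\end{equation}

\paragraph{Step 3: the data do not lie in the tail of the model.}
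Suppose $m<-7$. By \eqref{eq:mass} and \eqref{eq:energy},
\[
\E_\nu\psi^2\ge\tfrac12\E_\nu\psi_0^2-\E_\nu(\psi-\psi_0)^2\ge e^{m-1}/4-C\vartheta e^m\ge e^m/20.
\]
Since $\psi$ vanishes outside $A$, Jensen's inequality gives $\Ent_\nu(\psi^2)\ge\E_\nu\psi^2\cdot\log(1/\nu(A))$. The log-Sobolev inequality, \eqref{eq:A}, \eqref{eq:energy} and $k/\ell\le1+|m|$ now yield
\[
\frac{e^m}{20}(|m|-3)\le C\vartheta e^m(1+|m|).
\]
This is impossible for small $\vartheta$, because $|m|-3\ge(1+|m|)/2$. Hence $m\ge-7$ and $k\le8\ell$.

\paragraph{Step 4: the model has little mass elsewhere.}
The function $\psi_0$ equals $1$ on $\{g\le m+1\}$ and $0$ on $\{g\ge m+2\}$. By the Poincar\'e inequality and \eqref{eq:energy},
\[
\nu(g\le m+1)\,\nu(g\ge m+2)\le\Var_\nu\psi_0\le2\Var_\nu\psi+2\E_\nu(\psi-\psi_0)^2\le C\vartheta e^m.
\]
By \eqref{eq:mass}, $\nu(g\ge m+2)\le C\vartheta$. The minimum over $t$ of $\int(\sqrt{\hat a}-t\sqrt a)^2d\gamma$ is $1-(\int\sqrt{a\hat a}\,d\gamma)^2\ge H^2(\mu,\nu)$. Taking $t=e^{m/2}$ and splitting the integral at $g=m+2$ gives
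\[
H^2(\mu,\nu)\le e^m\,\E_\mu\big[(e^{(g-m)/2}-1)^2\,\mathbf 1\{g<m+2\}\big]+\nu(g\ge m+2)\le CD_x+C\vartheta\le C\vartheta.
\]
Averaging over $x$ and using \eqref{eq:typical} proves the Hellinger bound. Appendix~\ref{app:kl} deduces the KL bound from it.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

A negative close to the positive says little about the model. A distant one is easy to recognize, because the contrast does not know the direction of the drift. Averaging over $\theta$ makes this trade-off precise.

We start with a bound on the loss. Let $h_*=A/(A+A')$, and let $h$ be obtained by adding $z$ to its logit. The slope of the logistic function changes by a factor of at most $e^{|t|}$ over a distance $t$. By Taylor's formula, $\mathrm{kl}(h_*\|h)\le h_*(1-h_*)(e^{|z|}-1-|z|)$. Hence
\begin{equation}\label{eq:kl}
\frac{A+A'}2\,\mathrm{kl}(h_*\|h)\le\frac12\sqrt{AA'}\,(\cosh z-1).
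\end{equation}
In both tasks, the conditional excess loss is the integral of the left side.

Let $\alpha=e^{-L\eta}$ and $\sigma^2=(1-\alpha^2)/L$, and measure $y$ in units of $\sigma$. Under $f_\theta$ the next state has density $\varphi(y-M)$, where $\varphi$ is the standard Gaussian density and $M=(\alpha x+(1-\alpha)\theta)/\sigma$. Take
\[
\theta'=\theta+\frac{\sigma\zeta}{1-\alpha}\,u,\qquad|u|=1,\qquad\zeta^2=-8\log(1-\epsilon)\le9\epsilon<1.
\]
This shifts $M$ by $\zeta u$ for every $x$, so $\Hel(p)=1-e^{-\zeta^2/8}=\epsilon$.

For (a) and (b), draw $\theta\sim\cN(0,I/L)$, and draw $u$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. It suffices to bound the average of $\cE_{\log}$. Since $X\sim\cN(\theta,I/L)$, the law of $\theta$ given $X=x$ is $\cN(x/2,I/(2L))$. Thus, given $x$, the mean $M$ is Gaussian with covariance $\omega I$.

\paragraph{Part (a).}
The chain rule for KL gives $\cE_{\log}(p)\le\KL(p)=\zeta^2/2$, which suffices if $\omega d<12$. Assume $\omega d\ge12$ and condition on $x$. In \eqref{eq:kl} we have $A=\varphi(y-M)q(y'\mid x,y)$ and $z=\zeta u\cdot v$, where $v=y-y'$. Let $\bar p(y)=\E_M\varphi(y-M)$. A Gaussian integral gives
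\[
\E_M\sqrt{\varphi(y-M)\varphi(y'-M)}=\sqrt{\bar p(y)\bar p(y')}\;e^{-b_1|v|^2},\qquad b_1=\frac{\omega}{8(1+\omega)}\ge\frac\omega{12}.
\]
Also $\E_u\cosh z\le e^{b_2|v|^2}$ with $b_2=\zeta^2/(2d)\le b_1/2$. For $t\ge0$,
\[
(e^{b_2t}-1)e^{-b_1t}\le b_2te^{-b_1t/2}\le b_2/b_1.
\]
By Cauchy--Schwarz, $\iint\sqrt{\bar p(y)q(y'\mid x,y)\,\bar p(y')q(y\mid x,y')}\le1$. So the average of $\cE_{\log}$ is at most $b_2/(2b_1)\le3\zeta^2/(\omega d)$.

\paragraph{Parts (b) and (c).}
Take $\epsilon=1/10$. Now $A=\varphi(y-M)$, $A'=q(y\mid x)$ and $z=\zeta u\cdot(y-M)-\zeta^2/2$. Completing the square gives $\sqrt{\varphi(y-M)}\,e^{\pm z}\le e^{3/2}\sqrt{\varphi(y-M\mp2\zeta u)}$. For any fixed shift $v$, Cauchy--Schwarz gives
\[
\E_M\int\sqrt{\varphi(y-M-v)\,q(y\mid x)}\,dy\le\big\|\E_M\sqrt{\varphi(\cdot-M)}\big\|_{L^2}=\big(\E e^{-|M-M'|^2/8}\big)^{1/2}=(1+\omega/2)^{-d/4},
\]
where $M'$ is an independent copy of $M$. With \eqref{eq:kl} and $e^{3/2}/2<3$, this proves (b).

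For (c), fix $\theta=0$ and any $u$, and average over $x\sim\pi$ instead. Then $M=\alpha x/\sigma$ is Gaussian with covariance $I/(e^{2L\eta}-1)$, and $q$ does not depend on $M$. The same calculation applies.\qed

\section{Conclusion}

Drawing the negative near the observed next state reduces the cost of converting contrastive loss into kernel error from exponential to nearly linear in the dimension. For lags up to $1/L$, no contrast fixed in advance does better by more than logarithms.

Some questions remain. For longer lags, our bounds differ by up to the condition number. We do not know whether the extra polynomial factor in the global KL bound is needed. The lower bounds do not cover contrasts learned from the data, or tasks with many negatives. Finally, our guarantees are statistical, and we do not address the cost of minimizing the empirical loss.

\appendix
\section{Omitted proofs}

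\subsection{Proof of Lemma~\ref{lem:reg} (regularity)}\label{app:reg}

In (i) and (ii) we have $s\le c_1/k\le1$. We first construct $W'$ and a stochastic integral $M=M_1+M_2$ over $[0,1]$ such that $Z=M-\frac12\langle M\rangle$ satisfies
\begin{equation}\label{eq:girsanov}
\E[e^Z\mid W,W']=a(W')/a(W).
\end{equation}

\paragraph{Translation, for $\lambda>1$.}
Let $v=\sqrt s\,\xi$ be independent of $B$. Put $\chi_t=(1-\lambda(1-t))_+$, $\tilde W_t=W_t+\chi_tv$ and $W'=\tilde W_1$. Take $M_2=0$ and
\[
M_1=\int_0^1\big(b(\tilde W_t)-b(W_t)-\dot\chi_tv\big)\cdot dB_t.
\]
The integrand has norm at most $2\lambda|v|$ and vanishes outside an interval of length $1/\lambda$. Given $v$, Girsanov's theorem shows that $\tilde W$ solves \eqref{eq:sde} under the measure tilted by $e^Z$. Under that measure $W$ has density $a(\cdot+v)$, which is \eqref{eq:girsanov}. Set $I=0$ and $J=s\lambda|\xi|^2$, so that $\langle M_1\rangle\le4J$.

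\paragraph{Rotation, for $\lambda\le1$.}
Let $B'$ be an independent Brownian motion, $\alpha=e^{-s/2}$ and $\sigma=\sqrt{1-\alpha^2}$. Put $\tilde W_t=\alpha W_t+\sigma B'_t$, $W'=\tilde W_1$ and
\[
M_1=\int_0^1\big(\alpha b(\tilde W_t)-b(W_t)\big)\cdot dB_t,\qquad M_2=\int_0^1\sigma b(\tilde W_t)\cdot dB'_t.
\]
The integrands grow at most linearly in the running maximum of $(B,B')$, so Girsanov's theorem applies \citep[Corollary 3.5.16]{ks}. Under the tilted measure, $(W_t,B'_t)$ has drift $(\alpha b(\tilde W_t),\sigma b(\tilde W_t))$. Hence $\tilde W$ solves \eqref{eq:sde}, and $\sigma W_t-\alpha B'_t$ is an independent Brownian motion. By the orthogonal invariance of $\gamma\otimes\gamma$, the tilted density of $(W_1,B'_1)$ at $(w,\xi)$ is $a(\alpha w+\sigma\xi)$. The original density is $a(w)$, which proves \eqref{eq:girsanov}.

Write $\|B\|=\sup_{t\le1}|B_t|$. Gr\"onwall's inequality gives $|W_t|\le e(\beta+\|B\|)$. Since $1-\alpha\le s/2$ and $\sigma\le\sqrt s$, the two integrands have norms at most
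\[
Cs(\beta+\lambda\|B\|)+\lambda\sqrt s\,\|B'\|\qquad\text{and}\qquad C\sqrt s\,(\beta+\lambda\|B\|)+\lambda\sqrt s\,\|B'\|.
\]
Set $I=s(\beta^2+\lambda\|B\|^2)$ and $J=s\lambda\|B'\|^2$.

\paragraph{Common estimates.}
In both cases $I$ is a function of $B$, the variable $J$ is independent of $B$, $\E J\le4s\lambda d$, and
\begin{equation}\label{eq:qv}
\langle M_1\rangle\le C(sI+J),\qquad\langle M_2\rangle\le C(I+J),\qquad\langle M\rangle=\langle M_1\rangle+\langle M_2\rangle.
\end{equation}
By Gaussian concentration, each of $\|B\|^2$, $\|B'\|^2$ and $|\xi|^2$ exceeds $C(d+k)$ with probability at most $e^{-k}$. We also use the exponential martingale inequality $\Pr(|M|>y,\langle M\rangle\le v)\le2e^{-y^2/(2v)}$.

Let $E_-=\{a(W')<a(W)/e\}$, and let $E\subseteq E_-$ be an event determined by $(W,W')$. By \eqref{eq:girsanov},
\[
e^{-1}\Pr(E)\ge\E[e^Z\mathbf 1_E]\ge e^{-1/2}\big(\Pr(E)-\Pr(E,\,Z<-\tfrac12)\big).
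\]
Rearranging,
\begin{equation}\label{eq:test}
\Pr(E)\le3\Pr(E,\,Z<-\tfrac12).
\end{equation}

\paragraph{Part (i).}
Outside an event of probability $2e^{-k}$ we have $\langle M\rangle\le Cc_1/k$. For small $c_1$, the martingale inequality gives $\Pr(Z<-\frac12)\le4e^{-k}$. So $\Pr(E_-)\le12e^{-k}$ by \eqref{eq:test}. For the other tail, the symmetry of $\gamma Q_s$ gives
\[
\Pr\big(a(W')>e\,a(W)\big)\le\iint a(w')\mathbf 1\{a(w)<a(w')/e\}\,\gamma(dw)Q_s(w,dw')=\Pr(E_-).
\]

\paragraph{Part (ii).}
The event $\Omega=\{I\le Cc_1\}$ has probability at least $1-e^{-k}$. Indeed, $I=0$ if $\lambda>1$, and $\lambda(d+k)\le k(1+\lambda d)$ otherwise. Let
\[
F=\{J>\sqrt{c_1}/k\}\cup\{|M_2|>1/8\}.
\]
Given the whole path $B$, the integral $M_2$ is still a martingale. Also $\E J\le4c_1/k$. By Markov's inequality and \eqref{eq:qv}, on $\Omega$ and for small $c_1$,
\[
\Pr(F\mid B)\le4\sqrt{c_1}+64\,\E[\langle M_2\rangle\mid B]\le1/24.
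\]
On $\Omega\setminus F$ we have $\langle M_1\rangle\le C\sqrt{c_1}/k$ and $\langle M\rangle\le1/2$. There, $Z<-\frac12$ forces $|M_1|>1/8$, and the martingale inequality bounds the probability of this by $2e^{-k}$. The event $\{W\in\Pi\}$ is determined by $B$, so
\[
\Pr(W\in\Pi,\,Z<-\tfrac12)\le\mu(\Pi)/24+3e^{-k}.
\]
Apply \eqref{eq:test} to $E=E_-\cap\{W\in\Pi\}$, which has probability at least $\mu(\Pi)/4$. This gives $\mu(\Pi)\le\mu(\Pi)/2+36e^{-k}$, as required.

\paragraph{Part (iii).}
Gr\"onwall's inequality gives $\E|W_t|\le\beta(e^{\lambda t}-1)/\lambda+\sqrt d\,e^{\lambda t}$. For $\lambda\le1$, therefore,
\[
|\E W-b(0)|\le\lambda\int_0^1\E|W_t|\,dt\le(e-2)\beta+(e^\lambda-1)\sqrt d\le\tfrac34\beta+2\lambda\sqrt d.
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:conc} (concentration)}\label{app:conc}

Let $\kappa=1-e^{-\rho\eta}$, so that $\kappa n\ge\neff/2$. Let $P$ be the transition operator at time $\eta/2$. It is self-adjoint on $L^2(\pi)$, and $\|P\phi\|^2\le(1-\kappa)\|\phi\|^2$ for centered $\phi$, by the Poincar\'e inequality for $\pi$.

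Let $V$ be a function with $|V|\le\kappa/4$. Take a unit vector $\phi$ whose centered part has norm $t$. Expanding $P\phi$ around its mean gives
\[
\E_\pi[(1+V)(P\phi)^2]\le1-\kappa t^2+\E_\pi V+2t\|V\|+\kappa t^2/2\le1+\E_\pi V+2\|V\|^2/\kappa.
\]
This bounds the norm of the positive operator $P(1+V)P$. Hence
\begin{equation}\label{eq:fk}
\E\prod_{i=0}^{n-1}\big(1+V(X_{i\eta})\big)=\big\langle1,(P(1+V)P)^n1\big\rangle\le\exp\big(n\E_\pi V+2n\|V\|^2/\kappa\big).
\end{equation}

Now take $\theta=\pm\kappa/24$ and $V(x)=\E[e^{\theta Z}\mid X=x]-1$. Write $z(x)=\E[Z\mid X=x]\in[0,1]$. Then $|V-\theta z|\le4\theta^2z$, so $|V|\le2|\theta|z\le\kappa/4$. The exponent in \eqref{eq:fk} is thus at most
\[
n(\theta+12\theta^2/\kappa)\E Z=n(\theta+|\theta|/2)\E Z.
\]
Let $Z_i$ be the value of $Z$ on the $i$th example. By the Markov property, $\prod_ie^{\theta Z_i}/(1+V(X_{i\eta}))$ has mean one. Cauchy--Schwarz then gives
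\[
\E\exp\Big(\frac{n\theta}2\hat\E Z\Big)\le\exp\Big(\frac n2\big(\theta+|\theta|/2\big)\E Z\Big).
\]
By Markov's inequality for each sign of $\theta$, we have $|\hat\E Z-\E Z|\le\frac12\E Z+48\log(1/\delta)/(\kappa n)$ with probability at least $1-2\delta$.\qed

\subsection{Proof of the KL bound in Theorem~\ref{thm:global}}\label{app:kl}

Let $x_*$ be the common minimizer, and put $v_t=(\nabla f-\nabla\hat f)(X_t)/\sqrt2$, so that $|v_t|\le L|X_t-x_*|$. Define
\[
Z=-\int_0^\eta v_t\cdot dB_t+\frac12\int_0^\eta|v_t|^2dt,\qquad g=\log\frac{p(X_0,X_\eta)}{p_*(X_0,X_\eta)}.
\]
Girsanov's theorem gives $e^g=\E[e^{-Z}\mid X_0,X_\eta]$. By Jensen's inequality, $-g\le\E[Z\mid X_0,X_\eta]$.

Let $k=\ell+1$. Since $\pi$ is $\rho$-strongly log-concave, $|X_t-x_*|^2$ has $L^k$ norm at most $C(d+k)/\rho$. Minkowski's inequality and the Burkholder--Davis--Gundy inequality, with its constant $C\sqrt k$, give $\|Z\|_k\le\Lambda/e$, where
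\[
\Lambda=C\big(\ell+\eta L^2(d+\ell)/\rho\big)\ge1.
\]
Therefore $\E(-g-\Lambda)_+\le\E(Z-\Lambda)_+\le\Lambda^{1-k}\E|Z|^k\le\Lambda e^{-\ell}$. Considering $g\ge-1$ and $g<-1$ separately shows that
\[
e^g-1-g\le C\Lambda(e^{g/2}-1)^2+(-g-\Lambda)_+.
\]
Taking expectations gives $\KL(p)\le C\Lambda(\Hel(p)+e^{-\ell})$. The Hellinger bound with $\Delta=1$ finishes the proof.\qed

\end{document}
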